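\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\osc}{\operatorname{osc}}

\title{The least boundary bias in nonparametric estimation of a probability density with unknown support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moriyama (2017) proposed estimating a density and its support together in order to remove the boundary bias. We determine how much of that bias any method can remove. The densities considered are $\beta$-H\"older and lie between $1/L$ and $L$ on an unknown support inside a fixed cube. We hold the worst-case integrated variance below $1/(nh^d)$, the order for a kernel estimator with bandwidth $h\le1$, and seek the least worst-case integrated squared bias. For an unknown interval it is at least $(1-o(1))L^2h/(4n)$. The constant is exact if $\beta>1/2$ and $nh^{2\beta-1}\to0$.

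In $d\ge2$ dimensions the answer depends on the shape of the support. Suppose that the permitted variance exceeds a constant multiple of the minimax risk. The least squared bias has order $h^{2\beta}+h^d/n$ for a hyper-rectangle, provided $nh^d\ge1$, and order $h^{2\beta}+hn^{-1/d}$ for a convex body. Behind the last result is an inequality which holds for every estimator, already over uniform densities on convex bodies: the worst-case integrated squared bias $\mathsf B$ and variance $\mathsf V$ satisfy $\mathsf B^d\max\{\mathsf V,n^{-2/(d+1)}\}\ge cn^{-2}$.
\end{abstract}

\section{Introduction}

Rosenblatt (1956) showed that a nonnegative density estimator cannot be unbiased for all continuous densities. Bias can only be reduced, and the reduction is paid for in variance. We study this exchange for the bias that arises at the edge of an unknown support.

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. The integrated squared bias and the integrated variance of an estimator $\widehat f$ are
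$$
\mathrm{ISB}_f=\int\bigl(E_f[\widehat f(x)]-f(x)\bigr)^2dx,\qquad
\mathrm{IV}_f=\int \mathrm{Var}_f[\widehat f(x)]\,dx .
$$
The naive kernel estimator
$$
\widehat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Bigl(\frac{x-X_i}h\Bigr)
$$
has $\mathrm{IV}_f=O(1/(nh^d))$. If $f$ jumps to zero at the boundary of its support, the bias is of constant order in a layer of width $h$. Its integrated square is then of order $h$, however smooth $f$ may be inside.

When the support is known, this effect can be reduced by reflection (\'Cwik \& Mielniczuk (1993)) or by boundary kernels (Jones (1993), Tenreiro (2013)). For an unknown interval, Hall \& Park (2002) inserted endpoints estimated from the extreme observations. Moriyama (2017) obtained the endpoints from an equation involving the corrected estimator itself, and extended the method to hyper-rectangles. He describes the resulting estimators as free from the boundary bias, and notes that more general supports pose a different problem. Bertin, Klutchnikoff \& Ouimet (2023) treated an unknown convex support by sample splitting, and bounded the $L^1$ risk. These works give upper bounds for particular methods. They leave open how much bias must remain.

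Lower bounds for the bias at a given variance are known in other problems. Low (1995) found the exact trade-off for linear functionals in Gaussian white noise. The closest work is that of Derumigny \& Schmidt-Hieber (2023). Their results cover integrated bias and variance in white noise, and the estimation of the boundary of a Poisson process at one point. We know of no corresponding result for the bias which an unknown support causes in a density estimator.

We obtain matching upper and lower bounds for this bias. At variance $1/(nh^d)$, and in the ranges of $h$ given in the theorems, the term $h$ of the naive estimator can be reduced to
$$
h^d/n\quad\text{for a hyper-rectangle},\qquad hn^{-1/d}\quad\text{for a convex body},
$$
and no further. Both equal $h/n$ in one dimension, where we also find the exact constant under sufficient undersmoothing. Reflection at estimated endpoints stops at $1/n$.

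Section 2 fixes the criterion and examines the reflection method. Section 3 treats one dimension, and Section 4 treats hyper-rectangles and convex bodies. The appendices contain all proofs.

\section{Boundary bias reduction with an estimated support}

Fix $\beta>0$ and $L>1$, and let $k$ be the largest integer strictly below $\beta$. Let $\Sigma$ be the set of functions $g:\mathbb R^d\to[1/L,L]$ whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $L$. We consider densities
$$
f=g\,1_S,\qquad g\in\Sigma,\quad S\subset[-1,1]^d .
$$
In the class $\mathcal F_{\rm rec}$ the support $S$ is a product of closed intervals. In $\mathcal F_{\rm con}$ it is a convex body. The two classes coincide for $d=1$. The volume of $S$ always satisfies $|S|\ge1/L$.

An estimator is any jointly measurable function of $x$ and the sample with $E_f\int\widehat f^2<\infty$ throughout the class. It may take negative values. We write $\mathsf B=\sup_f\mathrm{ISB}_f$ and $\mathsf V=\sup_f\mathrm{IV}_f$, and define the least bias by
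\begin{equation}
B_n(h;\mathcal F)=\inf\Bigl\{\sup_{f\in\mathcal F}\mathrm{ISB}_f:\ \sup_{f\in\mathcal F}\mathrm{IV}_f\le\frac1{nh^d}\Bigr\}.
\end{equation}
Here $h$ only measures the permitted variance; the infimum is over all estimators. Positive constants $c,C$ depend on $d,\beta,L$ unless indicated otherwise, and may change from line to line. We write $\asymp$ for equality up to such constants, and $\|\cdot\|$ for the $L^2$ norm.

Let $d=1$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. Given endpoint estimators $\widehat l\le X_{(1)}$ and $\widehat u\ge X_{(n)}$, the reflection estimator is
$$
\widehat f^{[R]}(x)=\bigl\{\widehat f_h(x)+\widehat f_h(2\widehat l-x)+\widehat f_h(2\widehat u-x)\bigr\}1_{[\widehat l,\widehat u]}(x).
$$
One may use the sample extremes. Moriyama (2017) instead requires the estimated distribution function to equal $1/(n+1)$ at $X_{(1)}$ and $n/(n+1)$ at $X_{(n)}$. Neither choice, nor any other, reduces the squared bias below the order $1/n$.

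\begin{prop}
Let $K$ be a bounded symmetric density which is nonincreasing on $[0,\infty)$, and let $h\ge1/n$ be nonrandom. For all large $n$ and all $\widehat l,\widehat u$ as above, $\widehat f^{[R]}$ has $\mathrm{ISB}_f\ge c/n$ at some uniform density $f\in\mathcal F_{\rm rec}$. The constant $c$ depends only on $K$ and $L$.
\end{prop}
{\it Proof.} See the appendices.

\begin{remark}\rm
This bias lies in a thin layer which moves with the support. It is therefore compatible with expansions at a fixed interior point, such as those of Moriyama (2017).
\end{remark}

\section{The least boundary bias in one dimension}

To go below $1/n$ we treat the two extreme observations separately. Let $J=[X_{(1)},X_{(n)}]$, and cut $J$ into intervals by a grid of mesh $h_1$. Let $\Pi_J(x,y)$ be the kernel of the orthogonal projection onto the functions which are polynomials of degree at most $k$ on each interval and vanish outside $J$. With the Laplace kernel $\kappa_w(x)=e^{-|x|/w}/(2w)$, define
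\begin{equation}\label{est}
\widehat f(x)=\frac1n\Bigl\{\kappa_w(x-X_{(1)})+\kappa_w(x-X_{(n)})+\sum_{i=2}^{n-1}\Pi_J(x,X_{(i)})\Bigr\}.
\end{equation}
Each end receives mass $1/n$, almost the amount prescribed by Moriyama's equation. The difference is that this mass is placed in a spike of width $w\ll1/n$. The Laplace kernel is the one which van Eeden (1985) found to be optimal for discontinuous densities.

\begin{theorem}
Let $d=1$ and $h=h_n\in(0,1]$.

$(i)$ For every $\beta>0$,
$$
B_n(h;\mathcal F_{\rm rec})\ge(1-o(1))\frac{L^2h}{4n}.
$$

$(ii)$ If $\beta>1/2$ and $nh^{2\beta-1}\to0$, then
$$
B_n(h;\mathcal F_{\rm rec})=(1+o(1))\frac{L^2h}{4n}.
$$
More precisely, fix $\eta>0$, put $w=(1+\eta)h/(2n)$, and choose $h_1$ with $h_1/h\to\infty$ and $h_1^{2\beta}=o(h/n)$. Then $(\ref{est})$ has $\mathsf V\le1/(nh)$ for large $n$, and $\mathsf B\le(1+\eta+o(1))L^2h/(4n)$.
\end{theorem}
{\it Proof.} See the appendices.

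\begin{remark}\rm
In terms of bias and variance alone, part $(i)$ reads $\mathsf B\,\mathsf V\ge(1-o(1))L^2/(4n^2)$ for $\mathsf V\ge1/n$. Its proof uses only uniform densities, so further smoothness cannot remove this bias.
\end{remark}

\section{Extension to multivariate supports}

\subsection{Hyper-rectangles}

We first take the multivariate setting of Moriyama (2017), in which the positions of the faces are unknown but their directions are known.

\begin{theorem}
Let $d\ge1$. There is $c_0>0$ such that, for all large $n$ and $n^{-1/d}\le h\le c_0n^{-1/(2\beta+d)}$,
$$
B_n(h;\mathcal F_{\rm rec})\asymp h^{2\beta}+\frac{h^d}n .
$$
\end{theorem}
{\it Proof.} See the appendices.

\subsection{Convex bodies}

For a convex body the direction of the boundary is also unknown. Put
$$
\mu=n^{-2/(d+1)},
$$
the minimax rate for estimating a convex support in symmetric difference (Mammen \& Tsybakov (1995), Brunel (2016)).

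\begin{theorem}
Let $d\ge2$ and let $n$ be large.

$(i)$ Every estimator satisfies
\begin{equation}\label{up}
\mathsf B^d\max\{\mathsf V,\mu\}\ge c\,n^{-2}
\end{equation}
over $\mathcal F_{\rm con}$. This remains true when the suprema are restricted to uniform densities.

$(ii)$ There is $c_0>0$ such that, for $0<h\le c_0\min\{n^{-1/(2\beta+d)},(n\mu)^{-1/d}\}$,
$$
B_n(h;\mathcal F_{\rm con})\asymp h^{2\beta}+hn^{-1/d}.
$$
\end{theorem}
{\it Proof.} See the appendices.

\begin{remark}\rm
The exponent $d$ in $(\ref{up})$ can be understood as follows. The sample locates the boundary to within about $\mu$, and its direction to within about $\sqrt\mu$. To reduce the squared bias by a factor $\varepsilon$, our estimator uses cells of thickness $\varepsilon\mu$. Because the direction is uncertain, their other $d-1$ sides must also shrink by $\varepsilon$, and the variance grows by $\varepsilon^{-d}$. For a hyper-rectangle, the uncertain position of a face forces only one side to shrink. Part $(i)$ shows that no other construction avoids the factor $\varepsilon^{-d}$.
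\end{remark}

\begin{remark}\rm
The upper limits on $h$ say that the permitted variance is at least a constant times $n^{-2\beta/(2\beta+d)}$ in Theorem 2, and $\max\{n^{-2\beta/(2\beta+d)},\mu\}$ in Theorem 3. These are the minimax rates of the mean integrated squared error, as the theorems themselves show. We do not determine the least bias at smaller variances, or the constants for $d\ge2$.
\end{remark}

Table 1 collects the results. For example, let $d=\beta=2$. An unknown rectangle does not change the order of the least bias anywhere in the range of Theorem 2. With an unknown convex body, the boundary term dominates as soon as $h=o(n^{-1/6})$, that is, under any undersmoothing.

\begin{table}[h]
\centering
\caption{Least integrated squared bias at variance $1/(nh^d)$, in the ranges of Theorems 2 and 3}
\begin{tabular}{l|c}
\hline
Support & Order\\ \hline
Known cube & $h^{2\beta}$\\
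Unknown interval & $h^{2\beta}+h/n$\\
Unknown hyper-rectangle & $h^{2\beta}+h^d/n$\\
Unknown convex body & $h^{2\beta}+hn^{-1/d}$\\ \hline
\end{tabular}
\end{table}

\section{Appendices: Proofs}

\subsection*{Proof of Theorem 1}

{\it Part $(i)$.} Fix a small $\delta>0$, and put
$$
I_+=[1/(2L),\,1/(2L)+\delta],\qquad I_-=-I_+,\qquad L_\delta=(1/L+2\delta)^{-1}.
$$
The uniform densities on $[l,u]$ with $l\in I_-$ and $u\in I_+$ belong to the class, and their heights lie in $[L_\delta,L]$. Let $q$ be a continuously differentiable density on $\mathbb R$ which vanishes outside $I_+$. Draw $u$ and $-l$ independently from $q$. Take an estimator with $\mathsf V\le V:=1/(nh)$. Let $B_\pm$ and $V_\pm$ be its squared bias and variance, integrated over $x\in I_\pm$ and averaged over $(l,u)$. Then $B_++B_-\le\mathsf B$ and $V_++V_-\le V$.

All these densities are bounded by a multiple of the widest one. Hence, for almost every $x$, $\widehat f(x)$ is square integrable under all of them. Fix such an $x\in I_+$, and fix $l$. Write $\ell=u-l$, and let $m(u)$ and $v(u)$ be the mean and variance of $\widehat f(x)$.

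For an integrable statistic $Y$ we have $\ell^nE[Y]=\int_{[l,u]^n}Y$. Thus $E[Y]$ is absolutely continuous in $u$, with derivative $(n/\ell)(E[Y\mid X_{(n)}=u]-E[Y])$. Apply this to $\widehat f(x)$ and its square. With $\tau=E[\widehat f(x)\mid X_{(n)}=u]$, Jensen's inequality gives
$$
m'=\frac n\ell(\tau-m),\qquad v'\ge\frac n\ell\{(\tau-m)^2-v\}.
$$
It follows that $m'^2\le(n/\ell)^2v+(n/\ell)v'$. After integration by parts,
\begin{equation}\label{energy}
\int qm'^2du\le n^2L^2\int qv\,du+C_\delta n\int_{I_+}v\,du .
\end{equation}

The bias $b(u)=m(u)-1\{u\ge x\}/(u-l)$ has a jump of size at least $L_\delta$ at $u=x$. Elsewhere $|b'|\le|m'|+L^2$. Integrating $(qb^2)'$ on each side of $x$, we get
$$
\frac{L_\delta^2}2q(x)\le q(x)\{b(x-)^2+b(x+)^2\}
\le2\int q|b|(|m'|+L^2)\,du+C_\delta\int_{I_+}b^2du .
$$
Integrate over $x\in I_+$ and average over $l$. By (\ref{energy}) and the Cauchy--Schwarz inequality,
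$$
\frac{L_\delta^2}2\le2\{B_+(n^2L^2V_++C_\delta nV)\}^{1/2}+C_\delta(\sqrt{\mathsf B}+\mathsf B).
$$
The same holds at the left end. Adding the two and using Cauchy--Schwarz again gives
$$
L_\delta^2\le2\{\mathsf BV(n^2L^2+C_\delta n)\}^{1/2}+C_\delta(\sqrt{\mathsf B}+\mathsf B).
$$
On any subsequence where $n^2V\mathsf B=n\mathsf B/h$ is bounded, $\mathsf B\to0$. Therefore $\liminf n\mathsf B/h\ge L_\delta^4/(4L^2)$. Let $\delta\to0$.

\medskip
{\it Part $(ii)$.} The condition on $h$ makes the choice of $h_1$ possible, and implies $h_1\to0$ and $nw\to0$. All estimates below are uniform in $f=g1_{[l,u]}$, whose distribution function we denote by $F$.

Let $J'$ be the range of $X_1,\dots,X_{n-1}$. We use the leave-one-out argument of Efron (1965). Since $J=J'$ when $X_n\in J'$, exchangeability gives
$$
E[\widehat f(x)]=E\bigl[\kappa_w(x-X_n)1\{X_n\notin J'\}+\Pi_{J'}(x,X_n)\bigr].
$$
Put $e=\{F^{n-1}+(1-F)^{n-1}\}1_{[l,u]}$, so that $f=ge+E[f1_{J'}]$. Then
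$$
E[\widehat f]-f=g\,(\kappa_w*e-e)+\{\kappa_w*(ge)-g\,(\kappa_w*e)\}+E[\Pi_{J'}f-f1_{J'}].
$$
The last term has norm at most $Ch_1^\beta=o(\sqrt w)$, by Taylor's theorem. The middle term has norm at most $Cw^{\min(\beta,1)}=o(\sqrt w)$.

For the first term, write $e=1_{[l,u]}+e_1$. The function $e_1$ is absolutely continuous on $\mathbb R$, and $\|e_1'\|^2\le Cn$. Hence $\|\kappa_w*e_1-e_1\|\le w\|e_1'\|=o(\sqrt w)$. Each jump of $1_{[l,u]}$ contributes $2\int_0^\infty\frac14e^{-2x/w}dx=w/4$ to $\|\kappa_w*1_{[l,u]}-1_{[l,u]}\|^2$. The cross term is $o(w)$ because $u-l\ge1/L$. As $g\le L$, we obtain
$$
\mathsf B\le(1+o(1))L^2w/2 .
$$

For the variance, note that the probability $F(J)$ of $J$ has the Beta$(n-1,2)$ law, and that $|J|\ge F(J)/L$. The two spikes have inner product $(4w)^{-1}(1+|J|/w)e^{-|J|/w}$, whose mean is $o(1/w)$. Since $\|\kappa_w\|^2=1/(4w)$, their part of (\ref{est}) has integrated variance at most $(1+o(1))/(2n^2w)$.

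Given $J$, the other observations are, up to order, independent with density $f1_J/F(J)$. Their part of (\ref{est}) has conditional integrated variance at most $C/(nh_1F(J))$. Its conditional mean is $(n-2)\Pi_Jf/(nF(J))$, whose mean squared distance from $f$ is at most $C(h_1^{2\beta}+1/n)$. The integrated variance of this part is therefore $o(1/(nh))$. By Minkowski's inequality, $\mathsf V\le(1+o(1))/\{(1+\eta)nh\}$. This proves the claims about (\ref{est}). Since $\eta$ is arbitrary, the theorem follows. \hfill$\Box$

\subsection*{Two standard lemmas}

Our multivariate estimators have a common form. The first $\lfloor n/2\rfloor$ observations determine a finite family $\mathcal D$ of bounded functions with bounded support. Let $\Pi$ be the orthogonal projection onto its span. The estimator is the average of $\Pi(x,X_i)$ over the remaining observations.

\begin{lemma}
Let $A=\|f-\Pi f\|^2$, and let $D$ be the number of members of $\mathcal D$ which do not vanish almost everywhere on $S$. Then
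$$
\mathrm{ISB}_f\le E[A],\qquad \mathrm{IV}_f\le E[A]+2L\,E[D]/n .
$$
\end{lemma}
{\it Proof.} Given the first half, the mean of the estimator is $\Pi f$. This gives the bias bound, and bounds the variance of the conditional mean by $E[A]$. Choose an orthonormal basis which begins with a basis for the span of the members vanishing on $S$. At most $D$ further functions $\varphi_i$ are needed. The conditional integrated variance is at most $(2/n)\sum_i\int\varphi_i^2f\le2LD/n$. \hfill$\Box$

\medskip
By the \emph{monomials on a set} we mean the monomials of degree at most $k$, multiplied by the indicator of that set. For a known cube, the monomials on a grid of mesh $h$ give the upper bound in the first row of Table 1. The matching lower bound combines Assouad's construction with the inequality of Chapman \& Robbins (1951); compare Derumigny \& Schmidt-Hieber (2023).

\begin{lemma}
If $h\le n^{-1/(2\beta+d)}$ and $\mathsf V\le1/(nh^d)$, then $\mathsf B\ge ch^{2\beta}$. This holds even if $S=[0,1]^d$ is known.
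\end{lemma}
{\it Proof.} Take $h_1\le h$, and place $\lfloor1/h_1\rfloor^d$ cubes $Q_j=x_j+h_1(0,1)^d$ disjointly in $[0,1]^d$. Let $\varphi\ne0$ be smooth, supported in $(0,1)^d$, with integral zero. If $\varphi$ is scaled by a small constant, then
$$
f_\sigma(x)=1+h_1^\beta\sum_j\sigma_j\varphi((x-x_j)/h_1),\qquad\sigma_j=\pm1,
$$
are densities on $[0,1]^d$ in both classes. If $\sigma$ and $\sigma'$ differ only in place $j$, the $\chi^2$ divergence between the laws of the samples is at most $Cnh_1^{2\beta+d}$. By Cauchy--Schwarz,
$$
(f_\sigma-f_{\sigma'})^2\le Cnh_1^{2\beta+d}\,\mathrm{Var}_\sigma[\widehat f]+3(E_\sigma\widehat f-f_\sigma)^2+3(E_{\sigma'}\widehat f-f_{\sigma'})^2
$$
at almost every point. Integrate over $Q_j$, average over $\sigma$ and sum over $j$. This gives $ch_1^{2\beta}\le Cnh_1^{2\beta+d}\mathsf V+6\mathsf B$. Take $h_1$ to be a small multiple of $h$. \hfill$\Box$

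\subsection*{Proof of Theorem 2}

{\it Lower bound.} Lemma 2 gives the term $h^{2\beta}$. For the other term, append $d-1$ independent uniform coordinates on $[0,1]$ to each member of a univariate sample. Apply the given estimator, integrate it over $[0,1]^{d-1}$ in the new coordinates, and take its expectation over the appended variables. By Jensen's inequality this gives a univariate estimator with no larger $\mathsf B$ and $\mathsf V$. Theorem 1$(i)$, with $h^d$ in place of $h$, yields $\mathsf B\ge ch^d/n$.

\medskip
{\it Upper bound.} Let $h=2^{-m}$ lie in $[n^{-1/d},n^{-1/(2\beta+d)}]$. Put $w=h^{2\beta}+h^d/n$, so that $w\ge n^{-2}$. We construct an estimator with $\mathsf B\le Cw$ and $\mathsf V\le C/(nh^d)$. Using it with a dyadic mesh which is a suitably large multiple of the given $h$ then proves the theorem.

Let $\widehat S$ be the smallest hyper-rectangle containing the first half of the sample. The marginal densities are at least $1/(2L^2)$ on their supports. Hence the largest gap $\Delta$ between corresponding faces of $\widehat S$ and $S$ satisfies $E[\Delta^2]\le C/n^2$.

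We use a multilevel construction of sparse grid type. For $0\le i\le m$, put $w_i=2^{id}w$ if $2\beta>d$, and $w_i=w$ otherwise. Then
\begin{equation}\label{levels}
\sum_{i=0}^m2^{-i\beta}\sqrt{w_i}\le C\sqrt w,\qquad
\sum_{i=0}^m2^{i(d-1)}\Bigl(1+\frac1{nw_i}\Bigr)\le Ch^{-d}.
\end{equation}
The second inequality uses $nw\ge h^d$ in the first case, and $nw\ge nh^d\ge1$ in the second.

The family $\mathcal D$ contains the monomials on $Q\cap\widehat S$ for all dyadic cubes $Q$ of side $h$. Further, on each face of $\widehat S$ erect the outward cylinder inside $[-1,1]^d$. For each $i$, cut this cylinder into slabs of thickness $w_i$. Include the monomials on the intersection of each slab with each dyadic cube of side $2^{-i}$. At level $i$, at most $C2^{i(d-1)}(1+\Delta/w_i+\Delta/h)$ of these functions are nonzero on $S$. Since $nh\ge1$, (\ref{levels}) gives $E[D]\le Ch^{-d}$.

Let $g_i$ be the piecewise Taylor polynomial of $g$ on the cubes of side $2^{-i}$, and let $g_{-1}=0$. Then $|g-g_i|\le C2^{-i\beta}$ on $[-1,1]^d$. On $\widehat S$ we approximate $f$ by $g_m$. On a cylinder we use $\sum_i(g_i-g_{i-1})1_{Z_i}$, where $Z_i$ is the union of the slabs of level $i$ contained in $S$. The part of $S$ in the cylinder but outside $Z_i$ has volume at most $Cw_i$. The error on the cylinder therefore has norm at most
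$$
Ch^\beta+C\sum_i2^{-i\beta}\sqrt{w_i}\le C\sqrt w .
$$
The remaining points of $S$ lie outside $\widehat S$ in at least two coordinates, and have volume at most $C\Delta^2$. Thus $E[A]\le Cw$. Finally $w\le2/(nh^d)$, and Lemma 1 gives both claims. \hfill$\Box$

\subsection*{The main inequality}

The next lemma yields Proposition 1 and Theorem 3$(i)$. It tests the estimator against a signed mixture of likelihood ratios, an idea due to Barankin (1949). Our mixture oscillates in the position of the boundary and averages over its slope. The averaging produces the power $\varepsilon^d$.

\begin{lemma}
Let $d\ge1$ and let $n$ be large. There are a family $\mathcal U\subset\mathcal F_{\rm con}$ of uniform densities and a set $R$ with $|R|\le C\mu$ such that, for every estimator and $0<\varepsilon\le1/(d+1)$,
\begin{equation}\label{main}
c\mu\le\varepsilon^d\sup_{f\in\mathcal U}\int_RE_f[\widehat f(x)^2]\,dx+\frac1\varepsilon\sup_{f\in\mathcal U}\mathrm{ISB}_f .
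\end{equation}
The constants depend only on $d$.
\end{lemma}

{\it Proof.} Write $x=(s,t)\in\mathbb R^{d-1}\times\mathbb R$. If $d=1$, the variables $s,y,v$ below are absent, and integrals over them are omitted.

\medskip
{\it Step 1: the supports.} Let $G_0(s)=|s|^2/d-1$. The convex body
$$
S_0=\{(s,t):s\in[-\tfrac12,\tfrac12]^{d-1},\ G_0(s)\le t\le(d-1)/(12d)\}
$$
has volume one. Put $a=n^{-1/(d+1)}$ and $\delta=\eta a^2$, where $\eta>0$ is a small constant. Then $\delta=\eta\mu$ and $\delta a^{d-1}=\eta/n$. Choose $M\asymp a^{1-d}$ disjoint balls of radius $2a$ in $[-\frac12,\frac12]^{d-1}$, with centres $s_j$. For $d=1$ take $M=1$.

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one for $|y|\le1$ and to zero for $|y|\ge2$. Let $\Theta=[3,8]\times\{v:|v|\le1\}$. For parameters $\theta_j=(b_j,v_j)\in\Theta\cup\{0\}$, replace $G_0$ by
$$
G_0(s)+\delta\sum_{j=1}^M\chi(y_j)\,(b_j+\langle v_j,y_j\rangle),\qquad y_j=(s-s_j)/a .
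$$
Each added term is nonnegative, and has second derivatives of size $O(\eta)$. For small $\eta$ we therefore obtain convex subsets of $S_0$ of volume $1-O(\mu)$. Let $\mathcal U$ consist of their uniform densities. Put
$$
R_j=\{(s,t):|y_j|\le1,\ 5\le(t-G_0(s))/\delta\le6\},\qquad R=\bigcup_jR_j .
$$
These sets $R_j$ are disjoint, and $|R|\asymp\mu$.

\medskip
{\it Step 2: the signed mixture.} Fix $j$ and all $\theta_i$ with $i\ne j$. Denote the body with $\theta_j=\theta$ by $S_\theta$, and its uniform density by $f_\theta$. Write $S$ and $E_S$ for the case $\theta_j=0$, so that $S_\theta\subset S$. Fix $x=(s,t)\in R_j$, and put $y_x=(s-s_j)/a$ and $z=(t-G_0(s))/\delta$.

Define
$$
\psi=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}i1_{(i-1,i]} .
$$
This function is orthogonal to all polynomials of degree at most $d$, and equals one on $(-1,0]$. Let $\nu_x$ be the image of the signed measure $\psi(\xi)1\{|v|\le1\}\,d\xi\,dv$ under
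$$
(\xi,v)\longmapsto\theta=(z-\langle v,y_x\rangle+\varepsilon\xi,\ v).
$$
It is carried by $\Theta$, has total variation at most $C$, and has a density bounded by $C/\varepsilon$. In these coordinates $x\in S_\theta$ if and only if $\xi\le0$.

Put $p_\theta=(|S_\theta|/|S|)^n$. Since $|S\setminus S_\theta|\le C/n$, we have $c\le p_\theta\le1$. Also $f_\theta(x)\ge1$ for $\xi\le0$, and $f_\theta(x)=0$ otherwise. Hence
\begin{equation}\label{signal}
\int p_\theta f_\theta(x)\,\nu_x(d\theta)\ge c .
\end{equation}
Define the statistic
$$
\Phi_x=\int1\{X_1,\dots,X_n\in S_\theta\}\,\nu_x(d\theta).
$$
A uniform sample on $S$, conditioned to lie in $S_\theta$, is a uniform sample on $S_\theta$. So whenever $E_S[\widehat f(x)^2]<\infty$,
\begin{equation}\label{test}
E_S[\widehat f(x)\Phi_x]=\int p_\theta E_\theta[\widehat f(x)]\,\nu_x(d\theta).
\end{equation}

\medskip
{\it Step 3: the mixture is small.} We show that
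\begin{equation}\label{small}
E_S[\Phi_x^2]\le C\varepsilon^d .
\end{equation}
The left side equals $\iint\Gamma(\theta,\theta')\,\nu_x(d\theta)\nu_x(d\theta')$, where $\Gamma(\theta,\theta')=(|S_\theta\cap S_{\theta'}|/|S|)^n$. Put
$$
\lambda(b,v)=\int\chi(y)(b+\langle v,y\rangle)\,dy,\qquad N(b,v)=\int\chi(y)\,|b+\langle v,y\rangle|\,dy .
$$
The identity $2\max(\alpha,\alpha')=\alpha+\alpha'+|\alpha-\alpha'|$ gives
$$
\Gamma(\theta,\theta')=\Bigl(1-\frac{\eta\{\lambda(\theta+\theta')+N(\theta-\theta')\}}{2n|S|}\Bigr)^n .
$$
The function $\lambda$ is linear, and $N$ is Lipschitz. For $v\ne0$,
$$
\partial_b^2N(b,v)=2|v|^{-1}\bar\chi(-b/|v|),
$$
where $\bar\chi$ is the one-dimensional marginal of $\chi$, a smooth function with compact support. Therefore $|\partial_b^iN(b,v)|\le C|v|^{1-i}$ for $1\le i\le d+1$.

The derivatives of $r\mapsto(1-r/n)^n$ are bounded by one on $[0,n]$. Write $\theta=(b,v)$ and $\theta'=(b',v')$, and recall that $|v-v'|\le2$. The chain rule shows that $\Gamma$ is Lipschitz in $b$, uniformly in $n$, and that
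$$
|\partial_b^{d+1}\Gamma(\theta,\theta')|\le C|v-v'|^{-d}\qquad(v\ne v').
$$
Now fix $\theta'$ and $v$, and use the vanishing moments of $\psi$. Taylor's theorem gives
$$
\Bigl|\int\Gamma(\theta,\theta')\psi(\xi)\,d\xi\Bigr|\le C\min\{\varepsilon,\ \varepsilon^{d+1}|v-v'|^{-d}\}.
$$
The integral of the right side over $v\in\mathbb R^{d-1}$ is at most $C\varepsilon^d$. For $d=1$ the bound $C\varepsilon$ is already what we need. Integration with respect to $|\nu_x|(d\theta')$ proves (\ref{small}).

\medskip
{\it Step 4: summation.} Subtract (\ref{test}) from the integral in (\ref{signal}). Apply Cauchy--Schwarz, using (\ref{small}) and the bounds on $\nu_x$. We obtain
$$
c\le\varepsilon^dE_S[\widehat f(x)^2]+\frac1\varepsilon\int_\Theta\bigl(E_\theta[\widehat f(x)]-f_\theta(x)\bigr)^2d\theta .
$$
Give $\theta_1,\dots,\theta_M$ independent prior laws, each equal to $0$ with probability $1/2$ and otherwise uniform on $\Theta$. Write $\mathbb E$ for the resulting average over $f\in\mathcal U$. Integrate the last inequality over $x\in R_j$, and average over the $\theta_i$ with $i\ne j$. This gives
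$$
c|R_j|\le2\varepsilon^d\,\mathbb E\int_{R_j}E_f[\widehat f^2]+\frac{2|\Theta|}\varepsilon\,\mathbb E\int_{R_j}(E_f[\widehat f]-f)^2 .
$$
Summing over $j$ proves (\ref{main}). \hfill$\Box$

\subsection*{Proof of Proposition 1}

If $x$ and $X_i$ are both at most $\widehat u$, then $|2\widehat u-x-X_i|\ge|x-X_i|$. The same holds at the left end. Hence $0\le\widehat f^{[R]}\le3\widehat f_h$, and
$$
E_f[\widehat f^{[R]}(x)^2]\le9\{L^2+LK(0)/(nh)\}\le9\{L^2+LK(0)\}.
$$
Apply Lemma 3 with $d=1$, so that $\mu=1/n$. For a small constant $\varepsilon$, the first term on the right of (\ref{main}) is at most half of the left side. The result follows. \hfill$\Box$

\subsection*{Proof of Theorem 3}

{\it Lower bounds.} Take the suprema over $\mathcal U$. Since $\mu^{d+1}=n^{-2}$, (\ref{up}) is immediate if $\mathsf B\ge\mu$. Otherwise put $V'=\max\{\mathsf V,\mu\}$. For $f\in\mathcal U$,
$$
\int_RE_f[\widehat f^2]\le\mathsf V+2\mathsf B+2L^2|R|\le CV'.
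$$
Take $\varepsilon$ to be a small multiple of $(\mu/V')^{1/d}$ in (\ref{main}). Then $\mathsf B\ge c\mu(\mu/V')^{1/d}$, which is (\ref{up}). In part $(ii)$ we have $\mu\le1/(nh^d)$, so (\ref{up}) gives $\mathsf B\ge chn^{-1/d}$. Lemma 2 gives the term $h^{2\beta}$.

\medskip
{\it Upper bound.} Let $h\le\min\{n^{-1/(2\beta+d)},(n\mu)^{-1/d}\}$. Put $w=hn^{-1/d}$, so that $w\le\mu\le1/(nh^d)$. We construct $\mathcal D$ with
\begin{equation}\label{goal}
E[A]\le C(h^{2\beta}+w),\qquad E[D]\le Ch^{-d}.
\end{equation}
Lemma 1 then gives $\mathsf B\le C(h^{2\beta}+w)$ and $\mathsf V\le C/(nh^d)$. Replacing $h$ by a constant multiple completes the proof.

\medskip
{\it Step 1: the convex hull.} Let $\widehat S$ be the convex hull of the first half of the sample. We use the following known fact. For $m$ independent uniform points in any convex body $S$, the expected volume of $S$ outside their hull is at most $C_d|S|m^{-2/(d+1)}$. Indeed, Groemer (1974) showed that the relative volume is largest for ellipsoids, for which the order is known; see B\'ar\'any \& Larman (1988).

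Since $f\ge L^{-2}1_S/|S|$, the first half can be generated so as to contain a Binomial$(\lfloor n/2\rfloor,L^{-2})$ number of uniform points. Hence
\begin{equation}\label{hull}
E|S\setminus\widehat S|\le C\mu .
\end{equation}

The inradius of $S$ is at least its volume divided by its surface area. So $S$ contains a cube whose side is a constant depending only on $d$ and $L$. With probability at least $1-Ce^{-cn}$, each of the $2^d$ corner cubes of one quarter that side contains a point of the first half. In that case $\widehat S$ contains a ball of a known radius $r=r(d,L)>0$.

If $\widehat S$ contains no ball of radius $r$, let $\mathcal D$ consist of the monomials on a grid of mesh $w$ covering $[-1,1]^d$. The grid cubes meeting $\partial S$ have total volume at most $Cw$. Thus $A\le C(w^{2\beta}+w)$ and $D\le Cw^{-d}=Cnh^{-d}$. This event has probability at most $Ce^{-cn}$, so its contribution satisfies (\ref{goal}).

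From now on we work on the other event, and expectations are restricted to it. Choose the centre of a ball of radius $r$ in $\widehat S$ by a measurable rule, and take it as the origin.

\medskip
{\it Step 2: the cells.} Divide $\mathbb R^d$ into the $2d$ cones over the faces of $[-1,1]^d$. They are all treated alike, so consider the one given by
$$
x=(s,1)/t,\qquad s\in[-1,1]^{d-1},\ t>0,\qquad dx=t^{-d-1}ds\,dt .
$$
Let $G(s)$ and $\widehat G(s)$ be the Minkowski functionals of $S$ and $\widehat S$ at $(s,1)$. Then $x\in S$ if and only if $t\ge G(s)$, and likewise for $\widehat S$. Both functions are convex and $1/r$-Lipschitz on $\mathbb R^{d-1}$. On $[-2,2]^{d-1}$ they satisfy $t_0\le G\le\widehat G\le C$, where $t_0=1/(2\sqrt d)$. Put
$$
U=\widehat G-G\ge0,\qquad T=\int_{[-2,2]^{d-1}}U\,ds .
$$
Then $T\le C|S\setminus\widehat S|$, and (\ref{hull}) gives $E[T]\le C\mu$.

Put $\rho=\sqrt\mu$. Choose $a\in[w/(2\rho),w/\rho]$ with $1/a$ an integer. Then $a\le\rho$, $a\le h$ and $w\le h$. Divide $[-1,1]^{d-1}$ into cubes $Q$ of side $a$, and define the cells
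$$
Z_{Q,j}=\{x:s\in Q,\ jw<\widehat G(s)-t\le(j+1)w,\ t\ge t_0\},\qquad j\ge0 .
$$
They cover the part of $S\setminus\widehat S$ in the cone. Each has diameter at most $Ch$ and volume at most $Cw|Q|$. The family $\mathcal D$ consists of the monomials on these cells, for all cones, and on the intersections of $\widehat S$ with the cubes of a grid of mesh $h$.

Write $\osc_QU=\sup_QU-\inf_QU$. For a given $Q$, at most $1+w^{-1}\sup_QU$ cells meet $S$. At most $2+w^{-1}\osc_QU$ cells meet both $S$ and its complement. Approximate $f$ by a Taylor polynomial on the pieces contained in $S$, and by zero on the others. With $\Omega=\sum_Q|Q|\osc_QU$, we obtain
\begin{equation}\label{AD}
A\le C(h^{2\beta}+w+\Omega),\qquad D\le Ch^{-d}+Ca^{1-d}\Bigl(1+\frac{T+\Omega}w\Bigr),
\end{equation}
where $T$ and $\Omega$ are summed over the cones.

\medskip
{\it Step 3: the oscillation.} Let $e_i$ be the coordinate vectors of $\mathbb R^{d-1}$. For $\gamma>0$ put
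$$
\omega(s,\gamma)=\sum_{H\in\{G,\widehat G\}}\sum_{i=1}^{d-1}\{H(s+\gamma e_i)+H(s-\gamma e_i)-2H(s)\}.
$$
Every summand is nonnegative. Integrating each in its own direction leaves only boundary terms, so the Lipschitz bound gives
$$
\int_{[-1,1]^{d-1}}\omega(s,\gamma)\,ds\le C\gamma^2 .
$$

The difference between a convex function and its supporting plane at $s$ is nonnegative and convex. On the $\ell^1$ ball of radius $\gamma$ about $s$ it is largest at a vertex $s\pm\gamma e_i$. There it is at most the corresponding second difference. Hence, if $p$ is the difference of subgradients of $\widehat G$ and $G$ at $s$,
$$
|U(s+y)-U(s)-\langle p,y\rangle|\le\omega(s,\gamma)\qquad\text{for }\|y\|_1\le\gamma .
$$
Taking $y=\rho e_i$ gives $\rho|p_i|\le U(s)+U(s+\rho e_i)+\omega(s,\rho)$. Taking $\gamma=da$ then shows that, for every $s\in Q$,
$$
\osc_QU\le\frac{2da}\rho\Bigl\{U(s)+\sum_iU(s+\rho e_i)+\omega(s,\rho)\Bigr\}+2\omega(s,da).
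$$
Integration over $s$ gives $\Omega\le C(aT/\rho+a\rho+a^2)$. Therefore $E[\Omega]\le Ca\rho\le Cw$.

Substitute this in (\ref{AD}). The first bound in (\ref{goal}) is immediate. The second follows from $w\le\mu$ and
$$
a^{1-d}\frac\mu w\le C\frac{\mu^{(d+1)/2}}{w^d}=\frac C{nw^d}=Ch^{-d}.
$$
This completes the proof. \hfill$\Box$

\end{document}
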